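# Nonparametric Mixture of Regression Models With Unknown Error Distributions

Claude

*Autonomous unpublished manuscript*

Huang, Li, and Wang (2013) showed that a mixture of $C$ regressions with nonparametric proportion, mean, and variance functions is identifiable if its errors are normal and its curves are transversal. We give each component its own unknown error law and take $C$ as known. Suppose that the true errors have unbounded support and everywhere finite moment generating functions. Then the components are identified at every covariate value, provided that on no subinterval is the difference of two means a linear combination of their two scale functions. Under these conditions we replace transversality by a necessary and sufficient condition for consistent labeling. For errors with only $3C$ finite moments, we prove that the first $3C$ conditional moments identify curves that satisfy no polynomial identity of bounded degree on any subinterval. For $C\ge2$, the first $3C-1$ moments are in general not enough. Under smoothness, moment, and algebraic nondegeneracy conditions, we construct an estimator that is asymptotically normal at the rate $\sqrt{nh}$. If the errors happen to be normal, its asymptotic bias and variance approach those of the normal local likelihood as more moments are used.

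KEY WORDS: Identifiability; Kernel regression; Location-scale mixtures; Method of moments.

## 1. INTRODUCTION

Mixtures of regressions describe a population made up of unobserved groups, each with its own response to a covariate. Huang, Li, and Wang (2013), hereafter HLW, allowed the proportions, means, and variances of the groups to be arbitrary smooth functions. Their Theorem 1 gives identifiability under a transversality condition, and their Theorem 2 gives the limit law of a local-likelihood estimator. Both assume normal errors. Several extensions use other parametric families for the components (Wang, Yao, and Huang 2014; Skhosana and Yao 2026; Zhao, Greenwood, and Zhang 2026).

Work on unknown error laws restricts other parts of the model. Hunter and Young (2012) assumed linear means. Kitamura and Laage (2018) treated nonparametric means, and also varying proportions, with additive errors whose laws do not change with the covariate that moves the means. Aragam and Yang (2023) assumed constant proportions, a common Gaussian-convolution error, and a point of separation. Butucea, Ngueyep Tzoumpe, and Vandekerkhove (2017) and Werner, Holzmann, and Vandekerkhove (2020) relied on symmetry. To our knowledge, no earlier result allows any number of components in which the proportions, means, scales, and error laws are all unknown and the first three vary with the covariate.

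We establish identifiability in this setting. Theorem 1 covers true errors that are light-tailed and unbounded, under an explicit linear condition on each pair of curves. The competing representation may have any error laws. Theorem 2 covers errors with $3C$ finite moments under an algebraic condition on the curves, and shows that the number $3C$ cannot be lowered when $C\ge 2$. Theorem 3 determines when the labels can then be followed through crossings. For normal errors it also settles the tangent case that HLW left open. Theorem 4 gives an asymptotically normal estimator under moment, smoothness, and algebraic conditions. Examples show that some condition beyond transversality is unavoidable once normality is dropped.

Several ideas are borrowed. Comparing tails to separate components goes back to Teicher (1963), and was combined with a non-parallel condition by Kitamura and Laage (2018). Aragam and Yang (2023) used the proportions to follow labels. Moment equations for known normal components were studied geometrically by Améndola, Ranestad, and Sturmfels (2018) and Lindberg, Améndola, and Rodriguez (2025), and we claim no priority for that special case. Our Hessian argument adapts the contact-locus method of Chiantini and Ciliberto (2002) and Chiantini, Ottaviani, and Vannieuwenhoven (2014) to unknown component shapes. Averaging local fits follows Zhang, Lee, and Song (2002), and the efficiency limit uses the argument of Gallant and Tauchen (1999).

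Section 2 defines the model and states the identifiability results. Section 3 describes the estimator and its limit law. Section 4 gives examples, and Section 5 discusses what remains open. The Appendix contains the conditions and proofs.

## 2. MODEL DEFINITION AND IDENTIFIABILITY

### 2.1 Model Definition

The covariate ranges over an interval $\mathcal X$. All intervals are understood to have positive length. Let $g_c(x)$ be the affine map $y\mapsto m_c(x)+\sigma_c(x)y$, and write $gF$ for the image of a measure $F$ under $g$. The model is

$$Y|_{X=x}\sim\sum_{c=1}^C\pi_c(x)\,g_c(x)F_c. \tag{2.1}$$

The functions $\pi_c>0$, $m_c$, and $\sigma_c>0$ are continuous, with $\sum_c\pi_c=1$. Each $F_c$ is an unknown law with mean zero and variance one. HLW take $F_c=N(0,1)$.

A list of $C$ such components is a *representation*. Two representations are *equivalent* if they give the same law (2.1) for every $x$. They *match at $x$* if a permutation carries the quadruples $(\pi_c(x),m_c(x),\sigma_c(x),F_c)$ of one onto those of the other. A representation is *identifiable* within a class if every equivalent member of the class matches it everywhere through a single permutation.

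### 2.2 Identifiability Under Light Tails

**Definition.** Components $c\ne d$ are *linked* on an interval if there are constants $u,v$ such that

$$m_c(x)-m_d(x)=u\,\sigma_c(x)+v\,\sigma_d(x)$$

throughout that interval. They are *parallel* on it if $g_d(x)^{-1}g_c(x)$ is constant there. A representation is *unlinked* on $I$ if no two components are linked on any subinterval of $I$.

Parallel components are linked. With constant scales, both notions say that $m_c-m_d$ is constant. Call a finite signed measure $\Delta$ *light* if $\int e^{t|y|}\,d|\Delta|(y)<\infty$ for all $t>0$.

**Theorem 1.** *Suppose that each $F_c$ is light and has unbounded support. If the representation is unlinked on an interval $I$, then every equivalent representation matches it at every $x\in I$.*

The theorem needs no densities, symmetry, separation, or differentiability. The proportions may be constant or may vary arbitrarily.

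### 2.3 Identifiability From Finitely Many Moments

Let $\theta=(\pi_1,\dots,\pi_{C-1},m_1,\dots,m_C,\sigma_1,\dots,\sigma_C)$. Its admissible values form an open set $\Theta\subset\mathbb R^p$, where $p=3C-1$. Fix $L$, and suppose that the moments $a_{ck}=\int y^k\,dF_c$ exist for $k\le L$. Thus $a_{c0}=1$, $a_{c1}=0$, and $a_{c2}=1$. Collect the others in $a=(a_{ck}:c\le C,\ 3\le k\le L)$. Then $\mathrm E(Y^k|X=x)=\Phi_k\{\theta(x),a\}$, where

$$\Phi_k(\theta,a)=\sum_{c=1}^C\pi_c\sum_{j=0}^k\binom kj m_c^{k-j}\sigma_c^{\,j}a_{cj}.$$

Write $\Phi=(\Phi_1,\dots,\Phi_L)^T$. A *relabeling* of $(\theta,a)$ applies one permutation of the components to both $\theta$ and $a$.

**Theorem 2.** *Let $L\ge3C$ and $N=C(L-2)+1$. There is an integer $D=D(C,L)$ such that, for every real vector $a$, there are nonzero polynomials $S_a$ on $\Theta^N$ and $R_a$ on $\Theta$, of degree at most $D$, with the following properties.*

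*(a) Suppose that $S_a(\theta_1,\dots,\theta_N)\neq0$, and that $\Phi(\theta_j',a')=\Phi(\theta_j,a)$ for all $j\le N$, where $a'$ is real and $\theta'_j\in\Theta$. Then each $(\theta_j',a')$ is a relabeling of $(\theta_j,a)$. The same holds for any further $\theta,\theta'\in\Theta$ with $\Phi(\theta',a')=\Phi(\theta,a)$ and $R_a(\theta)\ne0$.*

*(b) Suppose that no nonzero polynomial of degree at most $D$ vanishes at $\theta(x)$ for all $x$ in a subinterval. If another representation has the same first $L$ conditional moments, then $(\theta'(x),a')$ is a relabeling of $(\theta(x),a)$ for every $x$.*

*(c) Let $C\ge2$, and let $F_1$ have infinite support. There is a nonzero polynomial $J_a$ such that, on a neighborhood of any $x$ with $J_a\{\theta(x)\}\neq0$, some other representation has the same first $3C-1$ conditional moments and curves that are not a relabeling of $\theta(\cdot)$.*

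The condition in (b) does not involve the error laws, and it is generic. For a given degree and subinterval, it asks that finitely many monomials in $\theta(\cdot)$ be linearly independent. This property is open, and it can be achieved by slightly changing the curves at finitely many points. By Baire's theorem, it holds for all degrees and subintervals on a residual set of smooth curves when $\mathcal X$ is compact.

### 2.4 Following the Labels

Fix integers $r_0,r_1,r_2\ge0$. Let $\mathcal M$ be the class of representations whose proportions, means, and scales are respectively $r_0$, $r_1$, and $r_2$ times differentiable in the interior of $\mathcal X$. The *jet* of a component at $x$ consists of the values and derivatives of its three functions up to these orders.

**Theorem 3.** *Let a member of $\mathcal M$ satisfy one of the following conditions.*

*(i) Its errors are light with unbounded support, and it is unlinked on $\mathcal X$.*

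*(ii) Its errors are normal, it is unlinked on some subinterval, and no two curves $(m_c,\sigma_c)$ coincide on a subinterval.*

*(iii) Its errors are determined by their moments, and no nonzero polynomial vanishes along $\theta(\cdot)$ on a subinterval.*

*Then it is identifiable within $\mathcal M$ if and only if no two components with the same error law have the same jet at an interior point.*

*Among the normal members of $\mathcal M$, a representation is identifiable if and only if no two curves $(m_c,\sigma_c)$ coincide on a subinterval and no two jets agree at an interior point.*

The transversality condition of HLW implies both requirements in the last statement, with $(r_0,r_1,r_2)=(0,1,1)$. Case (ii) shows that their conclusion holds against all competing error laws, as soon as the curves are unlinked on one subinterval, however short.

## 3. ESTIMATION PROCEDURE

### 3.1 Local Moment Estimation

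Fix $L\ge3C$ and put $\mathbf Y=(Y,\dots,Y^L)^T$. Let $x_0=x$ be the point of interest, and choose *anchor points* $x_1,\dots,x_N$, with $N$ as in Theorem 2. For $\xi=(a,\theta_0,\dots,\theta_N)$, let $T(\xi)$ stack the vectors $\Phi(\theta_j,a)$, $j=0,\dots,N$.

*Step 1.* Set $b=n^{-1/4}$, $M=\lceil n^{1/8}\rceil$, and $t_l=2lb$ for $l=0,\dots,M$. Let $\tilde\mu(u)$ be the local linear estimate of $\mathrm E(\mathbf Y|X=u)$ with equal weights on $[u-b,u+b)$. Stack the vectors $\tilde\mu(x_j+t_l)$, $j=0,\dots,N$, into $\tilde T_l$.

*Step 2.* Let $\Xi_\ell$ be the set of $\xi$ whose coordinates are at most $\ell$ in absolute value, and whose proportions and scales are all at least $1/\ell$. Let $\xi^*=(a^*,\theta_0^*,\dots,\theta_N^*)$ minimize $\|\tilde T_0-T(\xi)\|$ over $\Xi_{\log n}$.

*Step 3.* For $l=1,\dots,M$, let $\hat\xi_l$ minimize $\|\tilde T_l-T(\xi)\|$ over $\|\xi-\xi^*\|\le1/\log n$. Let $\hat a$ be the average of their $a$-coordinates.

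*Step 4.* Let $\hat\mu$ and $\hat\Omega$ be the sample mean and covariance of the $\mathbf Y_i$ with weights proportional to $K\{(X_i-x)/h\}$. With $\dot\Phi_*=\partial_\theta\Phi(\theta_0^*,\hat a)$, set

$$\hat\theta(x)=\theta_0^*+(\dot\Phi_*^T\hat\Omega^{-1}\dot\Phi_*)^{-1}\dot\Phi_*^T\hat\Omega^{-1}\{\hat\mu-\Phi(\theta_0^*,\hat a)\}. \tag{3.1}$$

Minimizers are chosen measurably. The estimate is arbitrary if a required inverse does not exist.

### 3.2 Asymptotic Properties

Let $f$ be the density of $X$, and write $\mu(u)=\Phi\{\theta(u),a\}$, $\Omega=\mathrm{cov}(\mathbf Y|X=x)$, and $\dot\Phi=\partial_\theta\Phi\{\theta(x),a\}$. With $\nu_0=\int K^2$ and $\kappa_2=\int u^2K(u)\,du$, define

$$\mathcal I_L=\dot\Phi^T\Omega^{-1}\dot\Phi,\qquad \mathcal B_L=\mathcal I_L^{-1}\dot\Phi^T\Omega^{-1}\left\{\frac{f'(x)\mu'(x)}{f(x)}+\frac{\mu''(x)}2\right\}\kappa_2h^2.$$

**Theorem 4.** *Under conditions A–E of the Appendix, after a relabeling of the estimates, $\hat a-a=O_P(n^{-7/16})$ and*

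$$\sqrt{nh}\,\{\hat\theta(x)-\theta(x)-\mathcal B_L\}\xrightarrow{D}N\{0,\nu_0f^{-1}(x)\mathcal I_L^{-1}\}.$$

*If the errors are normal and the pairs $(m_c(x),\sigma_c(x))$ are distinct, then condition E holds for all large $L$. Moreover, as $L\to\infty$, $\mathcal I_L$ and $h^{-2}\mathcal B_L$ converge to the information matrix and the bias coefficient in Theorem 2 of HLW, expressed in the parameter $\theta$.*

The same limit is obtained if $\hat a$ in (3.1) is replaced by the true $a$. Ignorance of the error moments therefore has no first-order cost.

## 4. EXAMPLES

*Example 1 (the designs of HLW).* Their first simulation has $m_1-m_2=3-\sin(2\pi x)-\cos(3\pi x)$ and exponential scale functions. Their other designs have $m_1-m_2=4-5x$ and constant scales. All are unlinked, so Theorem 1 applies with any light errors of unbounded support.

*Example 2 (transversality is not enough).* Let $\mathcal X$ be compact, and let $g_2(x)=g_1(x)\gamma$ for a fixed affine map $\gamma$. For small $\epsilon>0$, put $F_2'=(1-\epsilon)F_2+\epsilon\gamma^{-1}F_1$. Then

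$$\pi_1g_1F_1+\pi_2g_2F_2=\Big(\pi_1-\frac{\epsilon\pi_2}{1-\epsilon}\Big)g_1F_1+\frac{\pi_2}{1-\epsilon}\,g_2F_2'.$$

Standardizing $F_2'$ gives an equivalent representation with different proportions. This happens even when the true errors are normal and the curves never meet.

*Example 3 (excluding parallel components is not enough).* Take $\mathcal X=(0,1)$ and three normal components with $(\pi_c,m_c,\sigma_c)$ equal to

$$(x/2,\ 0,\ x),\qquad((1-x)/2,\ x,\ 1-x),\qquad(1/2,\ 0,\ 1).$$

The curves never meet and no two are parallel, but each pair is linked. If $U$ is uniform on $[0,1]$, then $\pi_1g_1U+\pi_2g_2U=\pi_3g_3U$. For small $\epsilon$, replace the three error laws by the positive measures $N(0,1)+\epsilon U$, $N(0,1)+\epsilon U$, and $N(0,1)-\epsilon U$. The mixture is unchanged, and normalization gives a different representation.

*Example 4 (unbounded support is needed in Theorem 1).* Let $C=2$ and $\pi_c=1/2$, with errors uniform on $\{-1,1\}$. The conditional law is uniform on four curves $y_1<\dots<y_4$. Each way of pairing these curves gives a representation, even when the true components are unlinked.

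## 5. DISCUSSION

The number of components is assumed known throughout. The linking condition is sufficient, and Examples 2 and 3 show that it can be neither dropped nor reduced to non-parallelism. We do not claim that every linked model is unidentifiable.

Theorems 1 and 2 cover different cases. Theorem 2(b) permits bounded errors and errors with polynomial tails, but it excludes algebraically related curves, such as constant proportions. The degree $D$ is not explicit. Theorem 4 rests on Theorem 2, and we prove no rate under the conditions of Theorem 1 alone. Its comparison with HLW takes $n\to\infty$ first and then $L\to\infty$. We have not studied the finite-sample behavior of the estimator.

## APPENDIX: TECHNICAL CONDITIONS AND PROOFS

**Lemma 1.** *Let $g_1,\dots,g_r$ be continuous curves of increasing affine maps on $I$, no two of which are parallel on a subinterval. Let each $\Delta_i(\cdot)$ be a continuous curve in a finite-dimensional space of light signed measures. If $\sum_ig_i(x)\Delta_i(x)=0$ on $I$, then on some subinterval every $\Delta_i(x)$ has bounded support.*

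*Proof.* Let $V_i$ be the span of $\{\Delta_i(x):x\in I\}$. Replace $I$ by a subinterval that minimizes $\sum_i\dim V_i$. Then the set of $x$ for which $\Delta_i(x)$ lies in a given proper subspace of $V_i$ is closed and nowhere dense. Discard the indices with $V_i=0$. Suppose that some $V_i$ contains a measure with unbounded support. By reflection, we may assume that this support is unbounded above.

Fix a basis $\{v_{ik}\}_k$ of $V_i$. For large $s$, put

$$A_i(y)=\sum_k|v_{ik}|([y,\infty)),\qquad Q_i(s)=\sup\{y:A_i(y)\ge e^{-s}\}.$$

Each $Q_i$ is nondecreasing, and $A_i\{Q_i(s)\}\ge e^{-s}$ by left continuity. At least one $Q_i$ tends to infinity, and lightness gives $Q_i(s)=o(s)$ for all $i$. Hence, for every large $n$, there is $s_n\ge n$ with

$$\sum_i\{Q_i(s_n+n)-Q_i(s_n)\}\le1/n, \tag{A.1}$$

since otherwise $\sum_iQ_i$ would grow at least linearly. Write $y_{in}=Q_i(s_n)$.

The seminorms $v\mapsto|v|([y_{in},\infty))/A_i(y_{in})$ on $V_i$ are equicontinuous, and their values on the basis sum to one. Along a subsequence they converge to nonzero seminorms $\lambda_i$. The set

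$$\mathcal U=\{x\in I:\lambda_i\{\Delta_i(x)\}>0\text{ for all }i\}$$

is therefore open and dense in $I$.

Fix $x\in\mathcal U$. Let $i$ maximize $g_i(x)(y_{in})$, and call the maximum $y$. Note that $y\to\infty$ with $n$. For large $n$, the total variation of $g_i(x)\Delta_i(x)$ on $[y,\infty)$ is at least a positive constant, depending on $x$, times $e^{-s_n}$. The terms sum to zero, so the same is true, with a smaller constant, for some $j\neq i$. Thus $A_j\{g_j(x)^{-1}(y)\}\ge e^{-s_n-n}$ for large $n$. By (A.1), $g_j(x)^{-1}(y)\le y_{jn}+1/n$. By maximality, $g_j(x)^{-1}(y)\ge y_{jn}$. With $\gamma_{ij}=g_j^{-1}g_i$, we have shown that

$$|\gamma_{ij}(x)(y_{in})-y_{jn}|\le1/n. \tag{A.2}$$

The level sets of each $\gamma_{ij}$, $i\ne j$, are closed and nowhere dense. We can therefore choose $r^2+1$ points of $\mathcal U$ at which each $\gamma_{ij}$ takes distinct values. Along a further subsequence, two fixed points $x,x'$ among them select the same fixed pair $(i,j)$ in (A.2). Then $y_{in}\to\infty$, and the affine function $\gamma_{ij}(x)-\gamma_{ij}(x')$ tends to zero along $y_{in}$. It must vanish identically, which is a contradiction. ∎

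*Proof of Theorem 1.* Let primes denote an equivalent representation. Each $\pi'_d(x)g'_d(x)F_d'$ is dominated by the mixture (2.1), so each $F'_d$ is light.

Start from any subinterval of $I$. Shrink it finitely many times, so that any two of the $2C$ curves $g_c,g'_d$ are parallel either on all of it or on none of its subintervals. Group the curves into classes of parallel curves, and choose a representative $\bar g_i$ of each class. The difference of the two mixtures has the form $\sum_i\bar g_i(x)\Delta_i(x)=0$. Here $\Delta_i(x)$ is a linear combination of fixed affine images of the error laws in class $i$, with continuous coefficients. By Lemma 1, after shrinking again, every $\Delta_i(x)$ has bounded support.

The $C$ true curves lie in different classes, because parallel components are linked. Each $F_c$ has unbounded support, so the class of $g_c$ must contain a primed curve. There are only $C$ primed curves, so each such class contains exactly one. After relabeling, $g_c'(x)=g_c(x)\gamma_c$ for fixed affine maps $\gamma_c$, and

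$$\pi_c(x)F_c-\pi_c'(x)\gamma_cF_c'$$

has bounded support. The ratio $\pi_c'(x)/\pi_c(x)$ must be a constant $\beta_c$, since two different values would force $F_c$ to have bounded support. Put $\Delta_c=F_c-\beta_c\gamma_cF_c'$. Then $\sum_c\pi_c(x)g_c(x)\Delta_c=0$ on the subinterval.

Suppose that some $\Delta_c$ is nonzero. For each nonzero $\Delta_c$, let $e_c$ be the largest point of its support. At every $x$, the largest of the numbers $m_c(x)+\sigma_c(x)e_c$ is attained at least twice, because the measures cancel. The interval is thus covered by finitely many closed sets

$$\{x:m_c(x)+\sigma_c(x)e_c=m_d(x)+\sigma_d(x)e_d\},\qquad c\neq d.$$

One of them contains a subinterval, on which $c$ and $d$ are linked. This is a contradiction, so every $\Delta_c$ is zero.

Total mass now gives $\beta_c=1$. The first two moments show that $\gamma_c$ is the identity, and hence $F_c'=F_c$. The representations therefore match on a dense subset of $I$. Continuity and the finiteness of the set of permutations give matching on all of $I$. ∎

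We next prepare the proof of Theorem 2. A point is *generic* over a countable field $\mathbb F\subset\mathbb R$ if its coordinates are algebraically independent over $\mathbb F$. Such points are dense.

We use quantifier elimination (Bochnak, Coste, and Roy 1998, sec. 5.2). A set defined by polynomial equations and inequalities over $\mathbb F$, logical operations, and real quantifiers is a Boolean combination of sign conditions on finitely many polynomials over $\mathbb F$. This has two consequences.

* **(Q1)** If such a set contains a generic point, it contains a neighborhood of that point.
* **(Q2)** Let $B_a$ be a family of sets defined in this way over $\mathbb Q$, with parameter $a$. If $B_a$ contains no point generic over $\mathbb Q(a)$, then it lies in the zero set of a nonzero polynomial whose degree is bounded independently of $a$.

For (Q1), the signs are locally constant at a generic point. For (Q2), multiply the defining polynomials that do not vanish identically at the given $a$. The part of $B_a$ outside the zero set of this product is open, and hence empty.

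Write $z_c=(m_c,\sigma_c)$ and $z=(z_1,\dots,z_C)$. On polynomials $q$ of degree at most $3C$, define the linear functionals

$$v_c(z_c)[q]=\sum_{k=0}^{3C}a_{ck}\,\sigma_c^k\,q^{(k)}(m_c)/k!.$$

When $a$ is a vector of moments, this is the integral of $q$ under $g_cF_c$. Let $J_a(z)$ be the determinant of the $3C$ functionals $v_c,\partial_mv_c,\partial_\sigma v_c$, restricted to polynomials of degree less than $3C$. The Jacobian determinant of $(\Phi_1,\dots,\Phi_p)$ with respect to $\theta$ is $\pm J_a(z)\prod_c\pi_c^2$.

Where $J_a(z)\ne0$, these functionals annihilate a unique monic polynomial $q_z$ of degree $3C$. Its coefficients are rational functions of $z$ over $\mathbb Q(a)$. Let $H_c(z)$ be the Hessian of $v_c(\cdot)[q_z]$ at $z_c$, with $q_z$ held fixed.

**Lemma 2.** *For every real $a$, none of $J_a,\det H_1,\dots,\det H_C$ vanishes identically. Also, the functions $\rho_{ck}(\theta)=\pi_c\sigma_c^kq_z^{(k)}(m_c)$, for $c\le C$ and $3\le k\le3C$, are linearly independent.*

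*Proof.* Take distinct $m_c$, set every $\sigma_c=\tau$, and let $\tau\downarrow0$. The functionals $v_c$, $\partial_mv_c$, and $\tau^{-1}\partial_\sigma v_c$ converge to the evaluations of $q$, $q'$, and $q''$ at $m_c$. By Hermite interpolation, $J_a\ne0$ for small $\tau$, and

$$q_z\to q_0(y)=\prod_d(y-m_d)^3.$$

Put $\alpha=q_z'''(m_c)$, which has a nonzero limit. The equation $\partial_\sigma v_c[q_z]=0$ gives $q_z''(m_c)=-a_{c3}\tau\alpha/2+O(\tau^2)$. Therefore

$$H_c=\tau\alpha\begin{pmatrix}-a_{c3}/2&1\\1&a_{c3}/2\end{pmatrix}+O(\tau^2).$$

The displayed matrix has determinant $-(1+a_{c3}^2/4)\neq0$.

Now suppose that $\sum_{c,k}\beta_{ck}\rho_{ck}=0$. Since $q_z$ does not involve the proportions, $\sum_k\beta_{ck}\sigma_c^kq_z^{(k)}(m_c)=0$ for each $c$ separately. Choose $m_c$ larger than the other means. Then $q_0^{(k)}(m_c)>0$ for $3\le k\le3C$. As $\tau\downarrow0$, the term with the smallest $k$ for which $\beta_{ck}\ne0$ would dominate. Hence all $\beta_{ck}$ vanish. ∎

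**Lemma 3.** *Let $L\ge3C$, let $a,a'$ be real, and let $\theta,\theta'\in\Theta$ satisfy $\Phi(\theta,a)=\Phi(\theta',a')$. If $\theta$ is generic over $\mathbb F=\mathbb Q(a,a')$, then $(\theta',a')$ is a relabeling of $(\theta,a)$.*

*Proof.* At first we use only the moments of order at most $3C$. By Lemma 2, the image of $(\Phi_1,\dots,\Phi_p)(\cdot,a)$ has interior points. Its value at the generic point $\theta$ is therefore generic. The $p$ coordinates of this value lie in $\mathbb F(\theta')$, so $\theta'$ is generic too. By Lemma 2, the determinants $J$ and $\det H_c$ are nonzero near $\theta$ for $a$, and near $\theta'$ for $a'$.

Choose an open rational box $U\subset\Theta$ around $\theta'$ on which $(\Phi_1,\dots,\Phi_p)(\cdot,a')$ is a diffeomorphism. The set $\{\tilde\theta:\Phi(\tilde\theta,a)\in\Phi(U,a')\}$ is defined over $\mathbb F$ and contains $\theta$. By (Q1), it contains a neighborhood of $\theta$. There is consequently a local diffeomorphism $\psi$, with $\psi(\theta)=\theta'$, such that $\Phi(\cdot,a)=\Phi\{\psi(\cdot),a'\}$.

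Extend $\psi$ by homogeneity to positive weights $w=(w_1,\dots,w_C)$ of arbitrary sum. On a small product of balls around $(\pi,z)$, we then have

$$\sum_cw_cv_c(z_c)=\sum_dw'_dv'_d(z'_d),\qquad(w',z')=\psi(w,z). \tag{A.3}$$

Fix a point of this neighborhood. The differentials of the two sides have the same image, so $q_z$ also annihilates $v_d'$, $\partial_mv_d'$, and $\partial_\sigma v_d'$. Apply both sides to this fixed polynomial. The two resulting scalar functions have zero gradient at $(w,z)$ and $(w',z')$, respectively. Their Hessians are

$$\mathrm{diag}(0_{C\times C},w_1H_1,\dots,w_CH_C)\quad\text{and}\quad\mathrm{diag}(0_{C\times C},w'_1H'_1,\dots,w'_CH'_C).$$

Because the gradients vanish, these matrices are congruent through the differential of $\psi$. That differential thus maps one kernel onto the other. Each kernel consists exactly of the weight directions, so $\partial z'/\partial w=0$. Hence $z'=\zeta(z)$ for a local diffeomorphism $\zeta$.

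Varying $w$ in (A.3) now gives

$$v_c(z_c)=\sum_dB_{cd}(z)\,v'_d\{\zeta_d(z)\}. \tag{A.4}$$

The coefficients $B_{cd}$ are smooth, because the $v'_d$ are linearly independent. Differentiate (A.4) in $z$, and reduce modulo the span of the $v_d'$. The left side has rank at most two. The right side has rank $2\,\#\{d:B_{cd}\ne0\}$, because $J_{a'}\neq0$ and $\zeta$ is a diffeomorphism. Since $v_c\neq 0$, exactly one $B_{cd}$ is nonzero for each $c$. The map $c\mapsto d$ is injective, because the $v_c$ are linearly independent.

Applying (A.4) to $1$, $y$, and $y^2$ gives $B_{cd}=1$, $m'_d=m_c$, and $\sigma_d'=\sigma_c$. The last equality uses positivity of the scales. Then (A.3) gives $\pi'_d=\pi_c$.

After relabeling, therefore, $\theta'=\theta$. For every $k\le L$, the polynomial $\Phi_k(\cdot,a)-\Phi_k(\cdot,a')$ has coefficients in $\mathbb F$ and vanishes at a generic point. It is thus zero. Setting all means to zero gives $a'_{ck}=a_{ck}$. ∎

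*Proof of Theorem 2.* (a) Suppose that $(\theta_1,\dots,\theta_N)$ is generic over $\mathbb Q(a)$ and that the moment equations hold. The vector $a'$ has $N-1$ coordinates. Hence the transcendence degree of $(\theta_1,\dots,\theta_N)$ over $\mathbb Q(a,a')$ is at least $Np-(N-1)$, which exceeds $N(p-1)$. Some $\theta_j$ is therefore generic over $\mathbb Q(a,a')$.

By Lemma 3, $a'$ is a permutation of $a$. So $\mathbb Q(a,a')=\mathbb Q(a)$, and Lemma 3 applies to every $j$. Applying (Q2) to the set of tuples for which the conclusion fails gives $S_a$. Applying Lemma 3 and (Q2) with $a'=a$ gives $R_a$, which proves the last assertion of (a).

For use in Theorem 4, we add factors to these polynomials. First multiply $R_a$ by $J_a$. Next consider the differential of

$$(a,\theta_1,\dots,\theta_N)\mapsto\{\Phi(\theta_j,a)\}_{j\le N} \tag{A.5}$$

at a generic tuple, and let $(\dot a,\dot\theta_1,\dots,\dot\theta_N)$ lie in its kernel. Combining the equations at $\theta_j$ with the coefficients of the corresponding $q_z$ gives

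$$\sum_c\sum_{k=3}^{3C}\dot a_{ck}\,\rho_{ck}(\theta_j)/k!=0,\qquad j=1,\dots,N.$$

By Lemma 2 and $N\ge C(3C-2)$, this system has full column rank at a generic tuple. So $\dot a_{ck}=0$ for $k\le3C$, and then $\dot\theta_j=0$ because $J_a\ne0$. For $k>3C$, induction on $k$ leaves the equations $\sum_c\pi_c\sigma_c^k\dot a_{ck}=0$ at each $\theta_j$. These also have full column rank.

The Gram determinant of the differential is thus a nonzero polynomial in $(\theta_1,\dots,\theta_N)$. Multiply $S_a$ by this polynomial, and by all its versions obtained by permuting the components separately within each $\theta_j$. All degrees remain bounded in terms of $C$ and $L$.

(b) Treating one argument at a time shows that $S_a\{\theta(x_1),\dots,\theta(x_N)\}$ cannot vanish on a product of subintervals. Similarly, $R_a\{\theta(x)\}\neq0$ on a dense set. Apply (a), and extend to every $x$ by continuity.

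(c) Let $a'$ differ from $a$ only by a small change in $a_{13}$. Such a change is realized, up to order $3C-1$, by multiplying $F_1$ by $1+P\,\mathbf 1_{[-t,t]}$ for a polynomial $P$ with small coefficients. This is possible because the moment matrix of $F_1$ on $[-t,t]$ is nonsingular for large $t$.

Where $J_a\neq0$, the implicit function theorem gives a nearby curve $\theta'(\cdot)$ with the same $\Phi_1,\dots,\Phi_{3C-1}$. It differs from $\theta(\cdot)$, because otherwise $\Phi_3$ would change, and $3\le 3C-1$. For a small enough change it also differs from the finitely many relabelings of $\theta(\cdot)$. ∎

*Proof of Theorem 3.* We first show that an equivalent representation matches at every point.

* In case (i), this is Theorem 1.
* In case (ii), Theorem 1 shows that the competing errors are normal. The pairs $(m_c,\sigma_c)$ are distinct on a dense set. Linear independence of distinct normal densities gives matching there, and continuity gives it everywhere. This argument also covers normal competitors without the linking condition.
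* In case (iii), apply Theorem 2(b) for every $L\ge 3C$. At each $x$, one permutation serves for infinitely many $L$. Moment determinacy then identifies the error laws.

Assume the jet condition, and fix an interior point $x$. Suppose that a permutation gives a match along a sequence $u_n\to x$ with $u_n\ne x$. The differences between corresponding functions vanish along this sequence, so their Taylor polynomials at $x$ vanish. The permutation therefore matches the jets and the error laws at $x$.

At least one permutation arises in this way, and the jet condition allows at most one. Call it $\omega_x$. It is then the only matching permutation on a punctured neighborhood of $x$. Since $\omega_u$ gives a match at $u$, the map $x\mapsto\omega_x$ is locally constant, and hence constant. Continuity covers the endpoints.

Conversely, suppose that two components have the same error law and the same jet at an interior point. Interchange them to the right of that point. The result is an equivalent member of $\mathcal M$. On both sides there are points at which all pairs $(m_c,\sigma_c)$ are distinct, so no single permutation relates the two representations.

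Finally, suppose that two normal components coincide on a subinterval. Moving a small smooth bump of weight from one to the other produces infinitely many equivalent representations. ∎

### Regularity Conditions

A. The observations are independent and identically distributed according to (2.1). The interval $\mathcal X$ is compact, $f$ is positive on it, and $f$ and $\theta(\cdot)$ are twice continuously differentiable.

B. Each $F_c$ has finite moments of order $2L$, and at least one has infinite support.

C. The kernel $K$ is a bounded symmetric density with compact support. Also, $h\to0$, $nh\to\infty$, and $nh^5=O(1)$.

D. The anchors are interior points, and $S_a\{\theta(x_1),\dots,\theta(x_N)\}\neq0$ for the polynomial constructed above.

E. The point $x$ is interior, and $\dot\Phi$ has rank $p$. Whenever $\theta'\in\Theta$ solves $\Phi(\theta',a)=\mu(x)$, the pair $(\theta',a)$ is a relabeling of $(\theta(x),a)$.

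Condition E holds at interior points with $R_a\{\theta(x)\}\neq0$. Under the hypothesis of Theorem 2(b), conditions D and E therefore hold on dense open sets of anchors and of points $x$. If the curves are also analytic, the exceptional sets have measure zero.

*Proof of Theorem 4.* Let $\xi^0=(a,\theta(x_0),\dots,\theta(x_N))$. By Theorem 2(a) and condition E, the admissible solutions of $T(\xi)=T(\xi^0)$ form a finite set $\mathcal S$. Each has the form

$$(\omega a,\ \omega_0\theta(x_0),\dots,\omega_N\theta(x_N)),$$

where the permutations satisfy $\omega_ja=\omega a$. The differential $\dot T$ is injective at each solution, by the factors added to $S_a$ after (A.5) and by condition E. Hence, on a small fixed ball around each solution,

$$\|T(\xi)-T(\xi')\|\ge c_0\|\xi-\xi'\|\quad\text{for some }c_0>0. \tag{A.6}$$

For each solution, let $\xi(t)$ be the path obtained by replacing every $x_j$ with $x_j+t$. The vector $T\{\xi(t)\}$ stacks the $\mu(x_j+t)$, whichever solution is used.

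Put $e_l=\tilde T_l-T\{\xi(t_l)\}$. For large $n$, different $l$ use disjoint windows, so the $e_l$ are independent given the covariates. By Bernstein's inequality, with probability tending to one the rescaled local design matrices are uniformly nonsingular and every window contains a number of points of order $nb$. On that event, the usual local linear bounds give, uniformly in $l$,

$$\mathrm E(e_l|X_1,\dots,X_n)=O(n^{-1/2}),\qquad \mathrm E(\|e_l\|^2|X_1,\dots,X_n)=O(n^{-3/4}). \tag{A.7}$$

In particular, $\max_l\|e_l\|^2=O_P(n^{-5/8})$.

Consider the minimum of $\|T(\xi)-T(\xi^0)\|$ over the part of $\Xi_\ell$ outside the open balls in (A.6). It is a positive semialgebraic function of $\ell$. The reciprocal of such a function grows at most polynomially (Bochnak, Coste, and Roy 1998, sec. 2.6). On the other hand,

$$\|T(\xi^*)-T(\xi^0)\|\le2\|e_0\|=O_P(n^{-3/8}).$$

So $\xi^*$ lies in one of the balls with probability tending to one. By (A.6), it is within $O_P(n^{-3/8})$ of the center.

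Use the path $\xi(t)$ through that center. Since $t_l=O(n^{-1/8})$, all the points $\xi(t_l)$ are feasible in Step 3 with probability tending to one. By (A.6), $\|\hat\xi_l-\xi(t_l)\|\le2\|e_l\|/c_0$, so the minimizers are interior. Their first-order conditions give, uniformly in $l$,

$$\hat\xi_l-\xi(t_l)=(\dot T_l^T\dot T_l)^{-1}\dot T_l^Te_l+O(\|e_l\|^2),\qquad\dot T_l=\dot T\{\xi(t_l)\}.$$

For each of the finitely many paths, the matrices multiplying $e_l$ are nonrandom and bounded. By (A.7) and conditional independence, the average of the right side is

$$O_P\{n^{-1/2}+(Mn^{3/4})^{-1/2}+n^{-3/4}\}=O_P(n^{-7/16}).$$

The $a$-coordinate of the path is constant. Hence, after one relabeling,

$$\hat a-a=O_P(n^{-7/16}),\qquad\theta_0^*-\theta(x)=O_P(n^{-3/8}).$$

Formula (3.1) is equivariant under relabeling.

By conditions A and B, the conditional laws of $\|\mathbf Y\|^2$ are uniformly integrable, and $\Omega$ is nonsingular. The law of large numbers gives $\hat\Omega\to\Omega$ in probability. Lindeberg's theorem and the usual kernel bias expansion give

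$$\sqrt{nh}\left[\hat\mu-\mu(x)-\left\{\frac{f'(x)\mu'(x)}{f(x)}+\frac{\mu''(x)}2\right\}\kappa_2h^2\right]\xrightarrow{D}N\{0,\nu_0f^{-1}(x)\Omega\}.$$

Expanding $\Phi$ around $(\theta_0^*,\hat a)$ in (3.1), the term linear in $\theta_0^*-\theta(x)$ cancels. This leaves

$$\hat\theta(x)-\theta(x)=\{\mathcal I_L^{-1}\dot\Phi^T\Omega^{-1}+o_P(1)\}\{\hat\mu-\mu(x)\}+O_P(n^{-7/16}).$$

Since $\sqrt{nh}=O(n^{2/5})$ and $2/5<7/16$, the stated limit follows.

Now let the errors be normal, with distinct components at $x$. Let $\eta_u$ be the conditional density at $u$, and let $q_1$ be the score for $\theta$ at $x$. The information $\mathcal I=\mathrm E(q_1q_1^T|X=x)$ is nonsingular, because polynomial multiples of distinct normal densities are linearly independent.

We have $\dot\Phi=\mathrm{cov}(\mathbf Y,q_1|X=x)$. Hence $q_1^{[L]}=\dot\Phi^T\Omega^{-1}\{\mathbf Y-\mu(x)\}$ is the projection of $q_1$ onto the polynomials of degree at most $L$ in $L^2(\eta_x)$. Polynomials are dense in this space, since $\eta_x$ has exponential moments. Thus $q_1^{[L]}\to q_1$ and $\mathcal I_L\to\mathcal I$. In particular, $\dot\Phi$ has rank $p$ for large $L$.

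For $j=1,2$, the ratio $\partial_u^j\eta_u/\eta_x$ at $u=x$ grows at most polynomially in $y$, and so belongs to $L^2(\eta_x)$. It follows that

$$\dot\Phi^T\Omega^{-1}\mu^{(j)}(x)=\int q_1^{[L]}\,\partial_u^j\eta_u\,dy\,\Big|_{u=x}\ \longrightarrow\ \int q_1\,\partial_u^j\eta_u\,dy\,\Big|_{u=x}.$$

The limits are the quantities $\Lambda_u'(x|x)$ and $\Lambda_u''(x|x)$ in the bias formula of HLW.

It remains to check the uniqueness in condition E. By Hilbert's basis theorem, finitely many of the equations $\Phi_k(\theta',a)=\mathrm E(Y^k|X=x)$, $k\ge1$, imply all of them. A finite normal mixture is determined by its moments and is identifiable. For large $L$, every solution is therefore a relabeling. ∎
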